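# The exact number of Dirac masses in total-variation problems with random measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total-variation problem with $m$ linear measurements has a solution made of at most $m$ Dirac masses. We ask how many there really are when the measurement functions are independent Gaussian fields. In dimension one, if the fields have a second derivative in quadratic mean at no point, then almost surely the solution is unique and has *exactly* $m$ masses, even for noiseless measurements of a single mass. For stationary fields on the circle, this happens if and only if the fourth spectral moment is infinite. Otherwise every sparse measure is recovered exactly, with failure probability exponentially small in $m$. We obtain the same threshold in all dimensions for spectra with power decay, including the critical exponent. As a consequence, with white noise measurements and the regularizer $\|D^ku\|_{TV}$, the solution has exactly $m-k$ knots for $k=1,2$, whereas splines can be recovered exactly for $k\ge3$.

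## 1 Introduction

Consider an unknown Radon measure on a $d$-dimensional domain $\Omega$, observed through $m$ continuous functions $\rho=(\rho_1,\dots,\rho_m)$. A standard way to reconstruct it from data $b\in\mathbb R^m$ is to solve

$$\min_{\mu}\ \|\mu\|_{TV}\quad\text{subject to}\quad A\mu:=\int_\Omega\rho\,d\mu=b. \tag{1}$$

Flinth and Weiss [1, Theorem 1 and Remark 1] prove that if the $\rho_i$ vanish at infinity and (1) is feasible, then it has a solution with $p\le m$ Dirac masses. They reduce regularizers of the form $\|Lu\|_{TV}$ to this case. Nothing beyond continuity is asked of the $\rho_i$.

Their experiments with random measurements return far fewer than $m$ masses. One uses $L=D$ and piecewise constant sampling functions with independent Gaussian values. Another uses random trigonometric polynomials whose $j$-th coefficient has size $1/|j|$. In both, $\rho$ is a finite dimensional truncation of a field with the regularity of Brownian motion. The theory in [1] applies equally to the untruncated fields, which suggests a question: *for random measurement functions, when is the bound $p\le m$ an equality?*

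On a finite grid, generic data need $m$ masses, because fewer columns of $A$ span a null set. This argument fails on a continuum. There, $p$ masses have $(d+1)p$ parameters, and for very rough $\rho$ the set $\rho(\Omega)$ alone can have positive volume. Moreover, the masses of grid solutions may coalesce as the grid is refined.

**Contributions and related works.** Theorem 1 shows that for rough Gaussian fields $p=m$ almost surely. This holds for every $m$, and for fixed, noisy or noiseless data. Theorem 2 shows that the roughness condition is sharp for the stationary fields under consideration.

Upper bounds on $p$ appear in [2, 3, 1] and were extended to general convex regularizers in [4, 5]. For low-pass Fourier measurements on the circle, particular data requiring $m-1$ masses are described in [6, 7]. Recovery from random measurements on a continuum was proved for trigonometric functions in [8], and under bounds on three derivatives in [9]. For $L=D$ on $n$ grid points, order $s\log^2n$ Gaussian measurements recover $s$ well separated jumps [10]. None of these results gives the typical value of $p$ for rough measurements.

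The closest precedents that we know are in probability. Eldan [11, Corollary 14] proved that facets cover almost all of the boundary of the Brownian convex hull, using exact formulas based on independent increments. Sinai [12] studied the contact set of integrated Brownian motion with its convex minorant. Davydov [13] showed that fractional Brownian motion at a fixed time is interior to its convex hull, a forerunner of our Lemma 1. Theorem 1 gives Eldan's conclusion for the symmetric convex hull of all the fields considered here, with no Markov or scaling property.

The main tool is Proposition 1, a regularity and nondegeneracy theorem for Gaussian projections of infinite dimensional convex sets. Its proof uses the independence between the shape of a face and the event that it projects to a facet, as in [11, Lemma 7]. Averaging over projections to control shadow boundaries appears in [14]. The union bound over scales in Lemma 2 is in the spirit of unrectifiability arguments for fractal percolation [15]. Theorem 2 combines the interpolating certificates of [16, 17] with the Gaussian conditioning of [18].

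## 2 Main results

### 2.1 Notation

The domain $\Omega$ is either $]0,1[$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\mathcal M=\mathcal C_0(\Omega)^*$, and $\mathcal B$ for the unit ball of $\mathcal M$. A measure *has $p$ atoms* if it equals $\sum_{j=1}^pc_j\delta_{x_j}$ with distinct $x_j$ and nonzero $c_j$.

Closed Euclidean balls are denoted by $B(x,r)$. On the boundary of a convex body, integrals and null sets refer to surface measure. The sets to which we apply Fubini's theorem are projections of Borel sets or complements of such projections, hence universally measurable.

### 2.2 Assumptions

The following assumption is in force throughout.

**Assumption 1 (Gaussian measurements).** We have
$$\rho=\sum_{n\ge1}\xi_n\varphi_n,$$
where the $\xi_n$ are independent standard Gaussian vectors in $\mathbb R^m$ and $\varphi_n\in\mathcal C_0(\Omega)\cap\mathcal C^2(\overline\Omega)$. The series converges uniformly almost surely. Every function in $\mathcal C_c^\infty(\Omega)$ is a $\mathcal C^2(\overline\Omega)$-limit of linear combinations of the $\varphi_n$.

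By standard facts on Gaussian series [19], $\|\rho\|_\infty$ has moments of all orders and
$$\mathbb E\Big\|\sum_{n>N}\xi_n\varphi_n\Big\|_\infty^2\to0. \tag{2}$$
A measure $\mu$ is determined by its coordinates $\mu_n=\langle\varphi_n,\mu\rangle$, so we identify it with an element of $\ell^2$. For any fixed $t\in\ell^2$ we write $At=\sum\xi_nt_n$. Almost surely $A\mathcal M=\mathbb R^m$, so (1) is feasible.

We call $\rho$ *stationary* if $\Omega=\mathbb T^d$ and the $\varphi_n$ are the functions $\sigma_0$, $\sqrt2\sigma_k\cos(2\pi k\cdot x)$ and $\sqrt2\sigma_k\sin(2\pi k\cdot x)$. Here one $k$ is taken from each pair $\pm k\neq 0$ in $\mathbb Z^d$, and $\sigma_k=\sigma_{-k}>0$. The fourth spectral moment is
$$\lambda_4=\sum_k|k|^4\sigma_k^2 .$$

**Assumption 2 (Roughness).** One of the following holds.

- **(R1)** $d=1$ and $\sum_n\varphi_n''(x)^2=\infty$ for every $x\in\Omega$.
- **(R2)** $\rho$ is stationary, $d$ is arbitrary, and $\sigma_k\asymp(1+|k|)^{-H-d/2}$ with $0<H\le2$.

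Under (R2), $\rho$ is almost surely Hölder continuous of every order below $\min(H,1)$, and it is $\mathcal C^1$ if $H>1$.

### 2.3 The number of Dirac masses

**Theorem 1.** *Suppose that Assumption 2 holds, let $m\ge1$, and fix $\mu_0\in\mathcal M$. Consider any of the following data:*

- *(a) $b$ is a fixed nonzero vector;*
- *(b) $b=A\mu_0+w$, where $w$ has a density and is independent of $\rho$;*
- *(c) $b=A\mu_0$, where $\mu_0\ne0$.*

*Then almost surely problem (1) has a unique solution, and this solution has exactly $m$ atoms. In case (c), it is almost surely different from $\mu_0$.*

The proof has three steps. The first is elementary and is given here. The others are carried out in Section 3, together with the simple case $m=1$.

**Step 1: reduction to a convex body.** Let $m\ge2$ and $K=A\mathcal B$. If $R>0$ is the value of (1), then $b/R\in\partial K$, and the solutions are $R$ times the preimages of $b/R$ in $\mathcal B$. Call $y\in\partial K$ *exceptional* if it has several preimages, or a preimage with fewer than $m$ atoms.

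Suppose that the exceptional points almost surely form a null set. By polar coordinates and the bound $p\le m$ of [1], the conclusion of the theorem then holds almost surely for Lebesgue-almost every $b$. This gives (b). For fixed $b\neq0$, the probability of the conclusion does not depend on $b$, by homogeneity and the rotation invariance of the $\xi_n$. Fubini's theorem then gives (a).

**Step 2: the exceptional set is null.** As $y$ moves on $\partial K$, its preimage moves to first order in $m-1$ independent directions (Proposition 1). The positions of its atoms have derivative zero almost everywhere (Lemma 2). All the motion must therefore come from the $p-1$ free weights, which forces $p\ge m$ (Lemma 3).

**Step 3: noiseless data.** In case (c), $b$ depends on $\rho$ and could lie in the null set. We apply Step 2 to central projections of total-variation balls from the point $\mu_0$. One coefficient $\xi_n$ then plays the role of independent data. $\square$

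**Remark 1.** The body $K$ is the closed convex hull of $\pm\rho(\Omega)$. If $y\in\partial K$ has the unique preimage $\sum_{j=1}^mc_j\delta_{x_j}$, then the points $\operatorname{sign}(c_j)\rho(x_j)$ are affinely independent, and the face containing them has no other extreme point. Otherwise $y$ would have a second preimage. Thus simplicial facets almost surely cover almost all of $\partial K$.

### 2.4 Sharpness of the roughness condition

**Theorem 2.** *Suppose either that the series defining $\rho$ converges almost surely in $\mathcal C^2(\overline\Omega)$, or that $\rho$ is stationary with $\lambda_4<\infty$. Let $s\geq 1$.*

- *(i) If $\mu_0$ has $s$ atoms and $b=A\mu_0$, then $\mu_0$ is the unique solution of (1) with probability at least $1-Ce^{-cm}$, where $c,C>0$ do not depend on $m$. The probability is positive as soon as $m\ge(d+1)s$.*
- *(ii) If $m=(d+1)s$ and $b\neq0$ is fixed, then with positive probability the solution is unique and has $s$ atoms.*

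### 2.5 Examples

#### 2.5.1 Stationary measurements

On the circle, (R1) is equivalent to $\lambda_4=\infty$. For spectra with power decay, $\lambda_4=\infty$ is equivalent to $H\le2$. The two theorems therefore give the following.

**Corollary 1.** *Let $\rho$ be stationary. Assume that $d=1$, or that $\sigma_k\asymp(1+|k|)^{-H-d/2}$ for some $H>0$. The following are equivalent.*

1. *$\lambda_4=\infty$.*
2. *For every $m$ and every fixed $b\ne0$, the solution is almost surely unique with exactly $m$ atoms.*
3. *For every $m$ and every $\mu_0\neq0$, almost surely $\mu_0$ does not solve (1) with $b=A\mu_0$.*

The decay $1/|j|$ used in [1, Section 3.2] corresponds to $d=1$ and $H=1/2$.

#### 2.5.2 The operator $L=D^k$ with white noise measurements

Let $\Omega=]0,1[$ and let $(e_n)_{n\ge0}$ be the orthonormal Legendre polynomials. Measuring a function $u$ against $m>k$ independent white noises gives $Wu=\sum_{n\ge0}\xi_n\langle e_n,u\rangle$. Consider
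$$\min_u\|D^ku\|_{TV}\quad\text{subject to}\quad Wu=Wu_0. \tag{3}$$

**Corollary 2.** *Let $D^ku_0\in\mathcal M\setminus\{0\}$. If $k\in\{1,2\}$, then almost surely the solution of (3) is unique, differs from $u_0$, and is a spline with exactly $m-k$ knots. If $k\ge3$ and $D^ku_0$ is finitely supported, then $u_0$ is the unique solution with probability at least $1-Ce^{-cm}$.*

*Proof.* For $n\ge k$, let $\varphi_n$ solve $(-D)^k\varphi_n=e_n$ and vanish to order $k$ at $0$. By orthogonality it also vanishes to order $k$ at $1$. Hence $\langle e_n,u\rangle=\langle\varphi_n,D^ku\rangle$, and the $\varphi_n$ span $x^k(1-x)^k\mathbb R[x]$.

The series $\rho=\sum_{n\ge k}\xi_n\varphi_n$ converges almost surely in $\mathcal C^{k-1}([0,1])$. Indeed, up to sign and finitely many terms, its derivative of order $k-1$ is an orthonormal expansion of Brownian motion. Thus Assumption 1 holds.

The vectors $\xi_0,\dots,\xi_{k-1}$ are linearly independent almost surely, and they are independent of $\rho$. As in [1], projecting the constraint onto their orthogonal complement turns (3) into (1), with $\mu=D^ku$ and $m-k$ measurements. The remaining equations determine the polynomial part of $u$. Finally,
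$$\sum_n\varphi_n''(x)^2=\sup\{f''(x)^2:\ f\in\operatorname{span}(\varphi_n),\ \|D^kf\|_{L^2}\le1\},$$
which is infinite for $k\le2$. Theorem 1 applies for $k\le2$, and Theorem 2 for $k\ge3$. $\square$

For instance, from $m$ noiseless white noise measurements of a single step, total variation reconstructs a staircase with exactly $m-1$ jumps. The exact recovery observed in [1, Section 3.1.2] therefore does not extend to the white noise limit of the sampling functions used there.

#### 2.5.3 Cases that are not covered

For $d\ge2$ and $\lambda_4=\infty$, we treat only the spectra in (R2). We also do not count atoms for data terms other than the equality constraint.

## 3 Proofs

### 3.1 Contact points

Assumption 2 holds in this subsection. Call $x\in\Omega$ a *contact point* if it is a global maximizer of a function
$$\eta=q\cdot\rho+\tau\varphi_n,\qquad q\in\mathbb R^m\setminus\{0\},\quad\tau\in\mathbb R,\quad n\ge1.$$

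**Lemma 1.** *A fixed point $x$ is almost surely not a contact point.*

*Proof.* Let $e$ be the first coordinate vector. Both (R1) and (R2) give $\sum_n|\partial_e^2\varphi_n(x)|^2=\infty$. As $h\to0$, the coordinates of
$$\Delta_h=h^{-2}(\delta_{x+he}+\delta_{x-he}-2\delta_x)$$
converge to $\partial_e^2\varphi_n(x)$. Hence $\|\Delta_h\|_{\ell^2}\to\infty$, and $t_h=\Delta_h/\|\Delta_h\|_{\ell^2}$ tends to zero coordinatewise.

We can therefore choose $h_j\to0$ and unit vectors $v_j$ with disjoint finite supports such that $\sum_j\|t_{h_j}-v_j\|^2<\infty$. The $Av_j$ are independent standard Gaussian vectors, and $At_{h_j}-Av_j\to0$ almost surely. So almost surely every vector of $\mathbb R^m$ is a cluster point of $(At_{h_j})$.

If $x$ maximizes $\eta$, then $q\cdot At_{h_j}+\tau(t_{h_j})_n\le0$ for large $j$. Along a subsequence with $At_{h_j}\to q$, this gives $|q|^2\le0$, a contradiction. $\square$

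**Lemma 2 (Contact points do not slide).** *Almost surely the following holds. Let $n\ge1$, let $S\subset\mathbb R$ be compact, and let $x,q,\tau$ be Lipschitz maps on $S$. Suppose that for all $t\in S$ we have $q(t)\neq0$ and $x(t)$ maximizes $\eta_t=q(t)\cdot\rho+\tau(t)\varphi_n$. Then $x'=0$ almost everywhere on $S$.*

*Proof.* Under (R1), Lemma 1 and Fubini's theorem show that the contact points almost surely form a Lebesgue null set. A real Lipschitz function has derivative zero almost everywhere on the preimage of a null set, which proves the claim.

Assume (R2), and suppose that the conclusion fails. After an affine change of $t$, we may assume that $0\in S$ is a density point of $S$, that $x,q,\tau$ are differentiable there, and that $e=x'(0)$ is a unit vector. Put $x_0=x(0)$, $\eta=\eta_0$ and $a=\eta(x_0)$.

*A deterministic consequence.* We claim that there are $\alpha\in\mathbb R$ and $\Lambda\geq1$ such that, for every $\varepsilon\in\,]0,1/8]$ and all sufficiently small $t>0$,
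$$\Big|\max_{B(x_0+te,\,\varepsilon t)}\eta-a+\alpha t^2\Big|\le\Lambda\varepsilon t^H. \tag{4}$$

For $r\in S$ set $u_r=(\eta_r-\eta)-(\eta_r-\eta)(x_0)$, so that $x(r)$ maximizes $\eta+u_r$. By density there is $\tilde t=t+o(t)$ in $S$. For small $t$, the point $x(\tilde t)$ lies in the ball in (4).

If $H<2$, choose a Hölder exponent $\beta$ of $\rho$ with $1+\beta>H$. Then
$$a\ge\eta(x(\tilde t))\ge a-u_{\tilde t}(x(\tilde t))\ge a-Ct^{1+\beta}.$$
Since $a=\max\eta$, this gives (4) with $\alpha=0$.

If $H=2$, then $\rho$ is $\mathcal C^1$. Let $w=\nabla(q'(0)\cdot\rho+\tau'(0)\varphi_n)(x_0)$. Uniformly for $r\in S\cap[0,2t]$ and $|x-x_0|\le3t$,
$$u_r(x)=r\,w\cdot(x-x_0)+o(t^2).$$
For $r<r'$ in $S\cap[0,2t]$, the maximality of $x(r)$ and $x(r')$ therefore gives
$$-r'(r'-r)\,w\cdot e+o(t^2)\le\eta(x(r'))-\eta(x(r))\le-r(r'-r)\,w\cdot e+o(t^2).$$
Sum these inequalities along points $r_i=it/J+o(t)$ of $S$, with $r_0=0$ and $r_J=\tilde t$. Letting $t\to0$ and then $J\to\infty$, we obtain $\eta(x(\tilde t))=a-\alpha t^2+o(t^2)$ with $\alpha=w\cdot e/2$. Every $x$ in the ball satisfies
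$$\eta(x)\le\eta(x(\tilde t))+u_{\tilde t}(x(\tilde t))-u_{\tilde t}(x)\le\eta(x(\tilde t))+|w|\varepsilon t^2+o(t^2).$$
This proves (4) with $\Lambda=|w|+1$.

*Reduction to finitely many parameters.* Now put $\beta=\min(H,1)/2$, and write $q,\tau$ for $q(0),\tau(0)$. Increase $\Lambda$ to an integer that bounds $|a|$, $|\alpha|$, $|\tau|$, $|q|$, $1/|q|$ and the $\mathcal C^\beta$ norms of $\rho$ and $\varphi_n$. By countability, it suffices to find $\varepsilon=\varepsilon(\Lambda)$ with the following property. For each $n$ and $j_0\ge2$, the probability is zero that these bounds hold and (4) holds for all $t=2^{-j}$ with $j>j_0$.

Round $(x_0,e,q,\tau,a,\alpha)$ to a net of mesh $2^{-3N/\beta}$ in its compact range. The net has at most $C_\Lambda2^{\kappa N}$ points, where $\kappa$ depends only on $d,m,H$. Rounding changes the left side of (4) by $O(2^{-3N})$. So for all large $N$, some point of the net satisfies (4), with $2\Lambda$ in place of $\Lambda$, for $j_0<j\le N$.

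*The probability for one point of the net.* The field $g=q\cdot\rho/|q|$ has the law of $\rho_1$. Its Cameron–Martin norm is equivalent to the Sobolev norm of order $H+d/2$. Take a smooth $\chi$ equal to $1$ on $B(0,1/8)$ and supported in $B(0,1/4)$, and put
$$\psi_j(x)=2^{-jH}\chi\big(2^j(x-x_0)-e\big),\qquad j_0<j\le N.$$
These functions have disjoint supports. By scaling, their Cameron–Martin norms are bounded by a constant $C_0$.

Let $\Gamma$ be their Gram matrix. Orthogonal projection in the Cameron–Martin space gives $g=\sum_j\zeta_j\psi_j+\tilde g$, where $\zeta\sim\mathcal N(0,\Gamma^{-1})$ is independent of $\tilde g$. By Hadamard's inequality, the density of $\zeta$ is at most $(\det\Gamma)^{1/2}\le C_0^{N-j_0}$.

The maximum of $\eta$ on the $j$-th ball equals $|q|2^{-jH}\zeta_j$ plus a function of $\tilde g$. Given $\tilde g$, the inequalities thus confine each $\zeta_j$ to an interval of length at most $4\Lambda^2\varepsilon$. Summing over the net bounds the total probability by
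$$C_\Lambda2^{\kappa N}(4C_0\Lambda^2\varepsilon)^{N-j_0}.$$
Choose $\varepsilon$ with $4C_0\Lambda^2\varepsilon<2^{-\kappa}$ and let $N\to\infty$. $\square$

### 3.2 Gaussian projections of convex sets

Let $I$ be the set of all indices, or of all indices but one. Put $\rho^I=\sum_{n\in I}\xi_n\varphi_n$ and $A^Iz=\int\rho^I\,dz$. Sobolev functions on the boundary of a convex body are defined through its radial parametrization by the sphere, which is bi-Lipschitz. The next result does not use Assumption 2.

**Proposition 1.** *Let $m\ge2$. Let $\mathcal K\subset\mathcal M$ be a fixed infinite dimensional, weak-$*$ compact, convex set on which $z\mapsto(z_n)_{n\in I}$ is injective. Almost surely $K=A^I\mathcal K$ is a convex body with the following properties.*

1. *Almost every $y\in\partial K$ has a unique preimage $z(y)\in\mathcal K$.*
2. *Each coordinate $z_n$, $n\in I$, belongs to $W^{1,2}(\partial K)$.*
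3. *At almost every $y$, the gradients $\nabla z_n(y)$, $n\in I$, span the tangent hyperplane.*

*Proof.* We drop the superscript $I$ and work in $\ell^2(I)$. Since $\mathcal K$ contains an $m$-dimensional simplex, $K$ almost surely has interior points.

**Uniqueness.** We use the classical argument for uniqueness of a Gaussian maximizer. Fix $i$ and $y'\in\mathbb R^{m-1}$, and condition on the rows of $A$ other than the $i$-th. Consider the slice of $\mathcal K$ on which these rows take the value $y'$, and assume it is nonempty.

The maximum of $(Az)_i$ over the slice is a convex function of the scalar $\xi_{n,i}$, and the coordinate $z_n$ of any maximizer is a subgradient. A convex function of one variable is differentiable almost everywhere, so almost surely all maximizers have the same $z_n$. This holds for every $n$, so the maximizer is unique. The same is true of the minimizer.

By Fubini's theorem, almost surely this holds for almost every $y'$. A point of $\partial K$ whose normal has nonzero $i$-th component is an endpoint of a chord parallel to the $i$-th axis. By the area formula, a set of such points is null if its projection along that axis is null. This proves property 1.

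**Approximation by polytopes.** Let $\mathcal K_l$ be the convex hull of the first $l$ terms of a weak-$*$ dense sequence in $\mathcal K$, with $l$ so large that $\dim\mathcal K_l\ge m$. The polytopes $K_l=A\mathcal K_l$ increase to $K$ in the Hausdorff metric.

Almost surely, $A$ has maximal rank on the direction space of every face of every $\mathcal K_l$. The preimage of each facet of $K_l$ is then a face of dimension $m-1$, on which $A$ is injective. We obtain an inverse map $z^l:\partial K_l\to\mathcal K_l$, continuous and affine on facets.

Fix an $(m-1)$-dimensional face $F$ of $\mathcal K_l$, with direction space $T$. In an orthonormal basis of $T$, the map $Z=A|_T$ is an $m\times(m-1)$ standard Gaussian matrix. Let $\nu$ be a unit normal to its range, let $\Pi=\mathrm{Id}-\nu\nu^\top$, and let $Z^{-1}:\nu^\perp\to T$ be the inverse.

Given $Z$, the processes $\nu\cdot A|_{T^\perp}$ and $\Pi A|_{T^\perp}$ are independent and standard Gaussian. The event $E_F$ that $AF$ is a facet of $K_l$ says that $\nu\cdot A(v-v_0)$ keeps one sign over the vertices $v$ of $\mathcal K_l$, where $v_0\in F$. It depends only on the first process. Hence $E_F$ is independent of $Z$, and $\Pi A|_{T^\perp}$ remains standard Gaussian given $Z$ and $E_F$.

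The area of $AF$ is $J\operatorname{vol}(F)$, where $J=\det(Z^\top Z)^{1/2}$. Put
$$\psi(Z)=(m+\|Z\|^2)\|Z^{-1}\|^2 .$$
Then $\mathbb E[J\psi]<\infty$. Indeed, $J\le\|Z\|^{m-2}/\|Z^{-1}\|$. Moreover $\|Z^{-1}\|$ has moments of every order below $2$, because $\|Z^{-1}\|_{HS}^2$ is a sum of reciprocals of $\chi^2_2$ variables. Hölder's inequality gives the claim.

Summing over faces and using the independence of $E_F$ and $Z$, we get, for any deterministic numbers $c_F\ge0$,
$$\mathbb E\int_{\partial K_l}c_F\,\psi(Z)=\frac{\mathbb E[J\psi]}{\mathbb E J}\ \mathbb E\int_{\partial K_l}c_F. \tag{5}$$
Here $F$ and $Z$ refer to the facet containing the integration point. We have $Dz^l=Z^{-1}$ on each facet, and $K_l\subset B(0,C\|\rho\|_\infty)$. Taking $c_F=1$ therefore gives
$$\sup_l\ \mathbb E\int_{\partial K_l}\|Dz^l\|^2<\infty. \tag{6}$$

**The contribution of the tail.** Let $Q$ be the projection of $\ell^2$ onto the indices $n>N$. Define a vector field on $\partial K_l$ by
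$$X^l_N(y)=AQz^l(y)=y-\sum_{n\le N}\xi_nz^l_n(y).$$
Write $P_T$ and $P_{T^\perp}$ for the orthogonal projections. On the facet $AF$,
$$\Pi DX_N^l=Z\,P_TQ\,Z^{-1}+\Pi A\,P_{T^\perp}Q\,Z^{-1},$$
and the second term is centered given $Z$ and $E_F$. Set $h_F=\operatorname{tr}(P_TQ|_T)=\|Q|_T\|_{HS}^2$, a deterministic number. Then
$$\mathbb E\big[\operatorname{tr}(\Pi DX_N^l)\,\big|\,Z,E_F\big]=h_F,\qquad
\mathbb E\big[\|\Pi DX_N^l\|_{HS}^2\,\big|\,Z,E_F\big]\le\psi(Z)\,h_F. \tag{7}$$

The trace in (7) is the tangential divergence of $X^l_N$. Apply the divergence theorem on each facet. Every $(m-2)$-face $G$ of $K_l$ belongs to two facets, and the sum of their outer conormals has length at most the exterior dihedral angle $\theta_G$. Hence
$$\Big|\int_{\partial K_l}\operatorname{tr}(\Pi DX^l_N)\Big|\le\|X^l_N\|_\infty\sum_G\theta_G\operatorname{vol}(G)=2\pi\|X^l_N\|_\infty V_{m-2}(K_l).$$
The intrinsic volume $V_{m-2}$ is monotone under inclusion [20, Chapters 4 and 5]. Since $\mathcal K$ is bounded in $\mathcal M$, the right side is at most
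$$C\|\rho\|_\infty^{m-2}\Big\|\sum_{n>N}\xi_n\varphi_n\Big\|_\infty.$$
By (2) and the first identity in (7), $\mathbb E\int_{\partial K_l}h_F\to0$ as $N\to\infty$, uniformly in $l$. The second part of (7) and (5) now yield
$$\varepsilon_N:=\sup_l\ \mathbb E\int_{\partial K_l}\|\Pi DX_N^l\|^2_{HS}\longrightarrow0. \tag{8}$$

**Passing to the limit.** Choose $N_j$ with $\varepsilon_{N_j}\le4^{-j}$. By (6), (8) and Fatou's lemma, almost surely
$$\int_{\partial K_l}\Big(\|Dz^l\|^2+\sum_j2^j\|\Pi DX^l_{N_j}\|_{HS}^2\Big)$$
is bounded along a subsequence of $l$. Fix such a realization and subsequence.

Let $\gamma_l$ and $\gamma$ be the radial parametrizations of $\partial K_l$ and $\partial K$ from a common interior point. They are uniformly bi-Lipschitz, and $\gamma_l\to\gamma$ uniformly. The normals at $\gamma_l(\omega)$ converge to the normal at $\gamma(\omega)$ whenever the latter is unique, hence for almost every $\omega$.

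By compactness and property 1, $z^l\circ\gamma_l\to z\circ\gamma$ weak-$*$ almost everywhere. Each coordinate is uniformly bounded and bounded in $W^{1,2}$, so it converges weakly in $W^{1,2}$. This proves property 2.

Put $X_N(y)=y-\sum_{n\le N}\xi_nz_n(y)$. Then $X_N^l\circ\gamma_l$ converges weakly in $W^{1,2}$ to $X_N\circ\gamma$, while the projections $\Pi$ converge boundedly almost everywhere. Weak lower semicontinuity gives
$$\int_{\partial K}\|\Pi DX_{N_j}\|_{HS}^2\le C2^{-j}.$$
So $\Pi DX_{N_j}\to0$ almost everywhere. A tangent vector orthogonal to every $\nabla z_n$ is fixed by every $\Pi DX_{N_j}$, and must therefore vanish. This proves property 3. $\square$

### 3.3 Counting the atoms

Assumption 2 holds again. We apply Proposition 1 in two situations.

- **The ball.** Here $I$ is the set of all indices, $R=1$, $\Psi(\mu)=\mu$ and $\mathcal K=\mathcal B$.
- **Central projections.** Fix $\mu_0\ne0$, a point $x_*\in\operatorname{supp}\mu_0$, an index $n_0$, a sign $\pm$ and a number $\ell_0>0$. Let $I$ omit $n_0$, and put $\varphi=\pm\varphi_{n_0}$ and $\xi=\pm\xi_{n_0}$, so that $\rho=\rho^I+\xi\varphi$. Define
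$$\ell(\mu)=\langle\varphi,\mu_0-\mu\rangle,\qquad\Psi(\mu)=\frac{\mu-\mu_0}{\ell(\mu)},\qquad\mathcal K=\mathcal K_R=\{\Psi(\mu):\mu\in R\mathcal B,\ \ell(\mu)\ge\ell_0\},$$
where $R>R_0:=\inf\{\|\mu\|_{TV}:\ell(\mu)\ge\ell_0\}$.

The set $\mathcal K_R$ is convex and weak-$*$ compact, as a projective image of such a set. It is infinite dimensional because $R>R_0$. The coordinate $n_0$ is constant on it, so the coordinates in $I$ separate its points.

In both situations, call $y\in\partial(A^I\mathcal K)$ *exceptional* if it has several preimages in $\mathcal K$, or if $y=A^I\Psi(\mu)$ for some $\mu$ of norm $R$ with fewer than $m$ atoms. In the second situation we also require that this $\mu$ satisfy $\ell(\mu)>\ell_0$.

**Lemma 3.** *Let $m\ge2$. In both situations, the exceptional points almost surely form a null set.*

*Proof.* By Proposition 1 we need only consider points of the second kind. Let $y=A^I\Psi(\mu)$ be one, with $\mu=\sum_{j=1}^pc_j\delta_{x_j}$, and let $\nu$ be an outer unit normal at $y$. Put $\eta_y=\nu\cdot\rho$ in the first situation, and
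$$\eta_y=\nu\cdot\rho^I+(\nu\cdot y)\varphi=\nu\cdot\rho+\nu\cdot(y-\xi)\,\varphi$$
in the second.

The measure $\mu$ maximizes $\langle\eta_y,\cdot\rangle$ over $R\mathcal B$. This is clear for the ball. For a central projection, the inequality $\nu\cdot A^I\Psi(\mu')\le\nu\cdot y$ reads $\langle\eta_y,\mu'-\mu_0\rangle\le0$, with equality at $\mu$. The constraint $\ell\ge\ell_0$ is inactive at $\mu$, so it can be removed by convexity.

It follows that $x_j$ maximizes $\operatorname{sign}(c_j)\eta_y$, and is a contact point. In the second situation, Lemma 1 lets us assume that $x_j\ne x_*$ for all $j$.

Fix $p<m$ and the signs of the $c_j$. The admissible parameters $(c,x)$ form a manifold, on which $c$ ranges over part of an open simplex of dimension $p-1$. We claim that the coordinates of $\Psi(\mu)$ separate the tangent vectors of this manifold. A tangent vector gives the distribution
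$$\dot\mu=\sum_j(\dot c_j\delta_{x_j}-c_j\dot x_j\cdot\nabla\delta_{x_j}).$$
Suppose that all coordinates of $\Psi$ have derivative zero in this direction. By the density in Assumption 1, $\dot\mu=0$ in the first situation, and $\dot\mu=\kappa(\mu-\mu_0)$ for some real $\kappa$ in the second. Restricting to a neighborhood of $x_*$ gives $\kappa=0$. In both cases $\dot c=0$ and $\dot x=0$, as claimed.

By the inverse function theorem, the manifold is covered by countably many open sets $U$, on each of which $(c,x)$ is a Lipschitz function of finitely many coordinates of $\Psi(\mu)$. Suppose that one such $U$ produces a set of exceptional points of positive measure.

Sobolev functions and gradients of convex functions are approximately differentiable almost everywhere [21, Chapter 6]. Up to a null set, their domains are therefore countable unions of sets on which they are Lipschitz [22, 3.1.8]. We thus find a compact set $Y$ of positive measure on which the preimage is unique and the maps $y\mapsto(c,x)$ and $y\mapsto\nu$ are Lipschitz.

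Apply Lemma 2 along the coordinate lines of a bi-Lipschitz chart of the boundary. It gives $Dx_j=0$ almost everywhere on $Y$. By the chain rule and locality of approximate gradients, at almost every point of $Y$ all the $\nabla z_n$ lie in the span of $\nabla c_1,\dots,\nabla c_p$. This span has dimension at most $p-1<m-1$, contradicting Proposition 1. $\square$

*End of the proof of Theorem 1.* Let $m\ge2$. Cases (a) and (b) follow from Lemma 3 and Step 1.

Consider case (c). Almost surely $b\ne0$. Let $\hat\mu$ be a solution with at most $m$ atoms, and let $R=\|\hat\mu\|_{TV}$. A supporting hyperplane of $A(R\mathcal B)$ at $b$ gives $q\neq0$ such that
$$\langle q\cdot\rho,\mu-\mu_0\rangle\le0\qquad\text{for all }\mu\in R\mathcal B, \tag{9}$$
with equality at every solution. All solutions are therefore supported on contact points. By Lemma 1, their supports almost surely miss a fixed point $x_*\in\operatorname{supp}\mu_0$. Hence $\mu_0$ *is not a linear combination of solutions*.

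In particular $\hat\mu\ne\mu_0$. There are then an index $n_0$, a sign and a rational $\ell_0>0$ such that $\ell(\hat\mu)>\ell_0$. As there are countably many choices, we may treat each as fixed. Slightly shrinking $\hat\mu$ shows that $R>R_0$.

The equation $A\hat\mu=A\mu_0$ reads $\xi=A^I\Psi(\hat\mu)$. Inequality (9) gives $q\cdot A^Iz\le q\cdot\xi$ for all $z\in\mathcal K_R$. So $\xi$ lies on the boundary of $K_R=A^I\mathcal K_R$.

If $\hat\mu$ has fewer than $m$ atoms, then $\xi$ is exceptional. If there is a second solution $\mu'$, we may assume by convexity that $\ell(\mu')>\ell_0$. Then $\Psi(\mu')\neq\Psi(\hat\mu)$, since otherwise $\mu_0$ would be a linear combination of $\mu'$ and $\hat\mu$. Again $\xi$ is exceptional.

Let $\mathcal N\subset\mathbb R^m$ be the set of points that are exceptional for some $R>R_0$. It depends only on $\rho^I$, which is independent of $\xi$. It remains to show that $\mathcal N$ almost surely has Lebesgue measure zero.

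Fix rationals $R_1<R_2<R_3$ larger than $R_0$, and $\bar\mu\in R_1\mathcal B$ with $\ell(\bar\mu)\ge\ell_0$. Let $R_2\le R<R'\le R_3$. If $\mu\in R'\mathcal B$ and $\ell(\mu)\ge\ell_0$, then the measure
$$(1-t)\mu+t\bar\mu,\qquad t=\frac{R'-R}{R'-R_1},$$
belongs to $R\mathcal B$ and satisfies $\ell\ge\ell_0$. Hence the increasing family $K_R$ is Lipschitz in $R\in[R_2,R_3]$ for the Hausdorff metric. The radial parametrization $\gamma(R,\omega)$ of $\partial K_R$, from an interior point of $K_{R_2}$, is therefore Lipschitz on $[R_2,R_3]\times\mathbb S^{m-1}$.

By Lemma 3 and Fubini's theorem, the pairs $(R,\omega)$ such that $\gamma(R,\omega)$ is exceptional for $R$ almost surely form a null set. Its image under the Lipschitz map $\gamma$ is null in $\mathbb R^m$. Countably many such images cover $\mathcal N$.

Finally let $m=1$. The solutions are the maximizers of $\langle\rho,\cdot\rangle$ over $\mathcal B$, multiplied by $b/\|\rho\|_\infty\neq0$. The maximizer is almost surely unique, by the first argument in the proof of Proposition 1, and it has one atom by [1]. The argument following (9), which shows that $\hat\mu\ne\mu_0$, is unchanged. $\square$

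### 3.4 The smooth regime

**Lemma 4.** *Under either hypothesis of Theorem 2, the field $g=\rho_1$ is almost surely $\mathcal C^1$, and for every $x\in\Omega$,*
$$\mathbb E\sup_{h\ne0}\frac{|g(x+h)-g(x)-h\cdot\nabla g(x)|}{|h|^2}<\infty,$$
*where the supremum is over $h$ with $x+h\in\Omega$.*

*Proof.* If the series converges in $\mathcal C^2$, this follows from Taylor's formula. In the stationary case, $\mathbb E|\nabla g(x)-\nabla g(x')|^2\le C\lambda_4|x-x'|^2$, so $g$ is $\mathcal C^1$ by Kolmogorov's criterion.

Write $h=r\theta$ with $|\theta|=1$, and let $G(r,\theta)$ be the quotient without absolute values. Put $\omega=2\pi k$ and $f(u)=(e^{iu}-1-iu)/u^2$. Then
$$\mathbb E|G(r,\theta)-G(r',\theta')|^2=\sum_k\sigma_k^2|F_k(r,\theta)-F_k(r',\theta')|^2,\qquad F_k(r,\theta)=(\omega\cdot\theta)^2f(r\,\omega\cdot\theta).$$
Since $|\nabla_\theta F_k|\le|\omega|^2$, the process is Lipschitz in $\theta$ in quadratic mean, uniformly in $r$. Also $|f|\le1/2$ and $f'\in L^1(\mathbb R)$, so
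$$\mathbb E|G(r,\theta)-G(r',\theta)|^2\le|V_\theta(r)-V_\theta(r')|,\qquad V_\theta(r)=\sum_k\sigma_k^2|\omega|^4\Big|\int_0^{r\omega\cdot\theta}|f'|\Big|.$$
The function $V_\theta$ is nondecreasing and bounded by $C\lambda_4$. The index set is thus covered by $O(\varepsilon^{-(d-1)}\varepsilon^{-2})$ balls of radius $\varepsilon$ in the quadratic mean metric. Dudley's entropy bound [19, Chapter 11] concludes the proof. $\square$

*Proof of Theorem 2.* Let $X=\{x_1,\dots,x_s\}$ be the support of $\mu_0$, let $\epsilon_j$ be the signs of its weights, and put
$$\|f\|_X=\sup_{x\notin X}\frac{|f(x)|}{\operatorname{dist}(x,X)^2}.$$
There are $\kappa>0$ and a finite sum $\eta^*=\sum v_n\varphi_n$ such that
$$\eta^*(x_j)=\epsilon_j,\qquad\nabla\eta^*(x_j)=0,\qquad|\eta^*|\le1-\kappa\operatorname{dist}(\cdot,X)^2.$$
To see this, take such a function in $\mathcal C_c^\infty(\Omega)$, approximate it in $\mathcal C^2$, and correct the finitely many interpolation conditions.

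Suppose that some $q$ satisfies
$$\|q\cdot\rho-\eta^*\|_X<\kappa. \tag{10}$$
Then $q\cdot\rho(x_j)=\epsilon_j$ and $|q\cdot\rho|<1$ off $X$. Every solution $\mu$ satisfies $\|\mu\|_{TV}\le\|\mu_0\|_{TV}=\langle q\cdot\rho,\mu\rangle$, so it is supported on $X$. For $m\ge s$ the vectors $\rho(x_j)$ are almost surely linearly independent, and so $\mu=\mu_0$.

Let $T_0\subset\ell^2$ be spanned by the sequences $(\varphi_n(x_j))_n$ and $(\partial_i\varphi_n(x_j))_n$. It has dimension $(d+1)s$. Let $T$ be $T_0$ or $T_0+\mathbb Rv$, with $\dim T\le m$. Let $q$ be the vector of least norm such that $q\cdot At=\langle v,t\rangle$ for all $t\in T$. Then
$$q\cdot\rho=\eta_T+|q|\,g^\perp,\qquad\eta_T(x)=\langle P_Tv,\delta_x\rangle_{\ell^2},\qquad|q|^2\sim\frac{\|P_Tv\|^2}{\chi^2_{m-\dim T+1}}.$$
Here $g^\perp$ is independent of $q$, and has the law of the conditional expectation of $\rho_1$ given the first row of $A|_{T^\perp}$. It vanishes on $X$ together with its gradient. Lemma 4 and Jensen's inequality give $\mathbb E\|g^\perp\|_X<\infty$.

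Take first $T=T_0+\mathbb Rv$. Then $\eta_T=\eta^*$, and (10) becomes $|q|\,\|g^\perp\|_X<\kappa$. By Gaussian concentration and the lower tail bound for $\chi^2$ variables, this fails with probability at most $Ce^{-cm}$.

Take next $T=T_0$ and $m\ge(d+1)s$. Choose $M>0$ with $\mathbb P(\|g^\perp\|_X\le M)>0$. The event $|q|<\kappa/M$ has positive probability. The function $\eta^*-\eta_T$ belongs to the Cameron–Martin space of $g^\perp$. By the Cameron–Martin theorem, given $q$, the event
$$\big\|g^\perp-(\eta^*-\eta_T)/|q|\big\|_X\le M$$
has positive probability. The two events together imply (10). This proves (i).

For (ii), take all signs positive. Call $(x_1,\dots,x_s)$ *good* if the $m\times m$ matrix $(\rho(x_j),\nabla\rho(x_j))_j$ is invertible, and some $q\cdot\rho$ equals $1$ at the $x_j$ and has modulus less than $1$ elsewhere. By the above, each tuple of distinct points is good with positive probability. By Fubini's theorem, with positive probability the good tuples have positive measure.

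For a good tuple and any positive weights $c$, the measure $\sum c_j\delta_{x_j}$ is the unique solution for its own data. At such points, the $\mathcal C^1$ map $(c,x)\mapsto\sum c_j\rho(x_j)$ is a local diffeomorphism. So with positive probability, the data having a unique solution with $s$ atoms form a set of positive Lebesgue measure. Fubini's theorem, homogeneity and rotation invariance give the claim for every fixed $b\neq0$. $\square$

## 4 Conclusion & Outlook

The bound of $m$ masses is usually read as a worst case. For rough Gaussian measurements it is the almost sure value, however simple the signal. For stationary fields on the circle, and for power spectra in any dimension, this behavior stops exactly when the fourth spectral moment becomes finite.

Two questions remain open. The first concerns general spectra in dimension $d\ge2$, in particular fields that are smooth in some directions only. Proposition 1 still applies there, so the difficulty lies in understanding the contact points. The second is to find the law of the number of atoms for a quadratic data term, where it depends on the regularization parameter.

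## References

[1] A. Flinth, P. Weiss. Exact solutions of infinite dimensional total-variation regularized problems. *Inf. Inference* 8 (2019). arXiv:1708.02157.

[2] S. D. Fisher, J. W. Jerome. Spline solutions to $L^1$ extremal problems in one and several variables. *J. Approx. Theory* 13 (1975).

[3] M. Unser, J. Fageot, J. P. Ward. Splines are universal solutions of linear inverse problems with generalized TV regularization. *SIAM Rev.* 59 (2017).

[4] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.* 29 (2019).

[5] K. Bredies, M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. PDE* 59 (2020).

[6] L. Condat. Atomic norm minimization for decomposition into complex exponentials and optimal transport in Fourier domain. *J. Approx. Theory* 258 (2020).

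[7] V. Duval. An epigraphical approach to the representer theorem. arXiv:1912.13224.

[8] G. Tang, B. N. Bhaskar, P. Shah, B. Recht. Compressed sensing off the grid. *IEEE Trans. Inf. Theory* 59 (2013).

[9] C. Poon, N. Keriven, G. Peyré. The geometry of off-the-grid compressed sensing. *Found. Comput. Math.* 23 (2023).

[10] M. Genzel, M. März, R. Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952.

[11] R. Eldan. Volumetric properties of the convex hull of an $n$-dimensional Brownian motion. *Electron. J. Probab.* 19 (2014). Numbering as in arXiv:1211.2443.

[12] Ya. G. Sinai. Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.* 148 (1992).

[13] Yu. Davydov. On convex hull of $d$-dimensional fractional Brownian motion. arXiv:1105.6018.

[14] P. Steenaerts. Mittlere Schattengrenzenlänge konvexer Körper. *Results Math.* 8 (1985).

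[15] Z. Buczolich, E. Järvenpää, M. Järvenpää, T. Keleti, T. Pöyhtäri. Fractal percolation is unrectifiable. *Adv. Math.* 390 (2021).

[16] E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67 (2014).

[17] V. Duval, G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15 (2015).

[18] E. Candès, B. Recht. Simple bounds for recovering low-complexity models. *Math. Program.* 141 (2013).

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[21] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[22] H. Federer. *Geometric Measure Theory*. Springer, 1969.
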